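\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\def\R{{\mathbb{R}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[Sharp concavity conditions for multiobjective Bolza problems]{Sharp concavity conditions for infinite-dimensional multiobjective Bolza problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how far the concavity of the terminal payoffs can be relaxed in sufficient conditions for multiobjective Bolza problems in Banach spaces. We consider running payoffs which are continuously differentiable in the state and the control, concave in the control, and linearly independent modulo functions of time. We characterize the payoffs for which the Pontryagin conditions with nonzero weights imply weak Pareto optimality under all affine dynamics and terminal constraints, auxiliary variables being allowed. When there are at most two objectives, or when each running payoff has its own control, the answer is explicit. The running payoffs must be concave, and each terminal payoff must be concave after an exponential transformation whose parameter is the time integral of an index of the running payoff. With $l\ge3$ objectives and a shared control this threshold can be exceeded. The Hessian of a terminal payoff can then be positive definite in dimension $l-1$, but not in dimension $l$; the property is not local; and it is co-NP-hard to decide when $l$ is part of the input. We also give sufficient conditions for nonlinear dynamics which reach the threshold, and we show that pseudo-concavity at a point does not ensure Pareto optimality in the Mayer problem.
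\end{abstract}
\maketitle

\noindent{\bf Mathematics Subject Classification 2020}: 49K27, 90C29, 26B25.

\section{Introduction}
In this paper we ask for which payoffs the Pontryagin principle is a sufficient condition of Pareto optimality, for continuous-time problems whose states and controls may lie in infinite-dimensional spaces.

The classical sufficient conditions are those of Mangasarian \cite{M}, of Arrow, and of Leitmann and Stalford \cite{LS}; see Seierstad and Syds{\ae}ter \cite{SS}. Hayek and Yilmaz \cite{HY} extended them to multiobjective problems in Banach spaces, with concavity assumed at one point only. They ask the terminal payoffs to be \emph{pseudo-concave} in the Mayer problem (their Theorems 5.1--5.3), but \emph{concave} in the Bolza problem (their Theorems 5.5--5.7). Our subject is the gap between these two assumptions.

A scalar example shows what happens in this gap. Let $\rho>0$ and consider
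\begin{equation}\label{intro}
\text{Maximize }\int_0^T\ln u(t)\,dt-\rho\ln x(T),\qquad x'=u-1,\quad x(0)=\rho,\quad x>0,\ u>0 .
\end{equation}
The Hamiltonian is concave, the terminal payoff is pseudo-concave and strictly convex, and $u\equiv1$ is extremal with the adjoint function $p\equiv-1$. The constant control $1+s$ changes the payoff by $\frac12T(T/\rho-1)s^2+o(s^2)$. So the extremal is not optimal when $T>\rho$, and pseudo-concavity cannot replace concavity in the Bolza theorems of \cite{HY}. When $T\le\rho$ the extremal is optimal, by Corollary \ref{corM} below.

For a given problem, concavity can be replaced by the solvability of a Riccati-type inequality, as in Zeidan \cite{Z}. For a given multiobjective problem, de Oliveira and Silva \cite{OS} characterize the sufficiency of the maximum principle by an invexity property, which involves all pairs of processes. We look instead for conditions on the payoffs alone which, like concavity, are valid for all affine dynamics.

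The closest results are static. Debreu and Koopmans \cite{DK} and Crouzeix and Lindberg \cite{CL} determined when a finite sum of real functions of independent variables is quasi-concave. At most one summand may fail to be concave, and this failure must be offset by the other summands, as measured by a convexity index. Infinite-dimensional spaces and infinite sums are treated in \cite{ABM}. What we call the tolerance is the reciprocal of that index, and for one objective the threshold of Theorem \ref{thB} is a continuous-time form of their inequality. The special role of two criteria in generalized concavity is known in static optimization, see Cambini \cite{C}.

With several objectives the question does not reduce to the quasi-concavity of each of them, because only the processes which improve all the objectives matter. Our results are as follows. In the first three, the running payoffs are continuously differentiable, concave in the control, and linearly independent modulo functions of time.
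\begin{itemize}
\item For any number $l$ of objectives, we characterize the payoffs for which every extremal with nonzero weights of every affine problem is weak Pareto optimal (Theorem \ref{thA}). The condition involves no process.
\item When $l\le2$, or when each running payoff has its own control, this condition becomes an explicit threshold, which also ensures Pareto optimality for positive weights (Theorem \ref{thB}). The threshold is exact for each choice of the running payoffs, and not only in the worst case.
\item When $l\ge3$ and the control is shared, the threshold can be exceeded. We find the largest possible number of convex directions of a terminal payoff, and we show that an exact condition can be neither local nor, unless P${}={}$NP, checkable in polynomial time (Theorem \ref{thC}).
\item For nonlinear dynamics we give sufficient conditions which contain the Bolza theorems of \cite{HY} and reach the threshold (Theorem \ref{thD}). We also show that the Pareto conclusion of the Mayer theorems of \cite{HY} needs an additional assumption, which we supply (Proposition \ref{prM}).
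\end{itemize}
The necessity statements refer to the whole class of affine problems. For one fixed dynamics, weaker conditions may suffice.

Section 2 introduces the notions of concavity and Section 3 the problems. The necessary conditions on the criterion are stated in Section 4, and the sufficient conditions of Pareto optimality in Section 5. They are proved in Sections 6 and 7 respectively.

\section{Definitions and assumptions}
We use the notation of \cite{HY}. Thus $NPC^0([0,T],U)$ is the set of piecewise continuous functions which are right-continuous on $[0,T[$ and left-continuous at $T$, and $PC^1([0,T],\Omega)$ is the set of continuous and piecewise continuously differentiable functions. For $x\in PC^1$, $\underline{d}x$ is the right derivative on $[0,T[$ and the left derivative at $T$.

For $a,b\in\R^l$, the inequalities $a\ge b$ and $a>b$ are meant in every coordinate. The canonical basis of $\R^l$ is $(\varepsilon_i)$ and $\mathbf 1=\sum_i\varepsilon_i$. The letter $D$ denotes the G\^ateaux differential, taken with respect to all the variables except time. A mapping is Hadamard differentiable when the difference quotients defining $D$ converge uniformly on compact sets of directions.

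Let $\varphi$ be a real function on a neighborhood $G$ of a point $\bar z$ of a normed space. In the next definitions, $z\in G$ and $s\in[0,1]$ are arbitrary subject to $z_s:=(1-s)\bar z+sz\in G$. The function $\varphi$ is \emph{concave at $\bar z$} when $\varphi(z_s)\ge(1-s)\varphi(\bar z)+s\varphi(z)$. It is \emph{quasi-concave at $\bar z$} when $\varphi(z)\ge\varphi(\bar z)$ implies $\varphi(z_s)\ge\varphi(\bar z)$. It is \emph{pseudo-concave at $\bar z$} when $D\varphi(\bar z)$ exists and $\varphi(z)>\varphi(\bar z)$ implies $D\varphi(\bar z)(z-\bar z)>0$.

When $D\varphi(\bar z)$ exists, concavity at $\bar z$ gives $\varphi(z)-\varphi(\bar z)\le D\varphi(\bar z)(z-\bar z)$, and quasi-concavity at $\bar z$ gives $D\varphi(\bar z)(z-\bar z)\ge0$ whenever $\varphi(z)\ge\varphi(\bar z)$.

\begin{definition}
The \emph{tolerance} of a real function $\varphi$ on an open convex set is
\[
\tau(\varphi):=\inf\{r>0:\ e^{\varphi/r}\text{ is concave}\}\in[0,+\infty].
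\]
\end{definition}
For a $C^2$ function of one variable with $\varphi''<0$, it equals $\sup\varphi'^2/|\varphi''|$. Concavity is preserved by pointwise limits and, for positive functions, by powers with exponent in $]0,1]$. Hence $e^{\varphi/r}$ is concave for every real $r>0$ such that $r\ge\tau(\varphi)$, and
\begin{equation}\label{lsc}
\tau(c\varphi)=c\,\tau(\varphi)\ \ (c>0),\qquad \tau(\varphi)\le\liminf\tau(\varphi_n)\ \text{ if }\varphi_n\to\varphi\text{ pointwise}.
\end{equation}
If $e^{\varphi/r}$ is concave at $\bar z$ and $D\varphi(\bar z)$ exists, then
\begin{equation}\label{tanf}
r\big(e^{(\varphi(z)-\varphi(\bar z))/r}-1\big)\le D\varphi(\bar z)(z-\bar z).
\end{equation}
Letting $r\to0$ shows that a differentiable function has tolerance $0$ only if it is constant.

\begin{definition}
Let $\rho\in\,]0,+\infty[$. A function $\varphi$ is \emph{concave of order $\rho$} (at $\bar z$) when $-e^{-\varphi/\rho}$ is concave (at $\bar z$). Concave of order $+\infty$ means concave.
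\end{definition}
Up to the parametrization, these are the classes of Avriel \cite{A}. They grow as $\rho$ decreases. Passing to the limit in $\rho'(1-e^{-\varphi/\rho'})$ shows that a function which is concave of every order $\rho'<\rho$ is concave of order $\rho$, also when $\rho=+\infty$. If $\varphi$ is concave of order $\rho<+\infty$ at $\bar z$ and $D\varphi(\bar z)$ exists, then
\begin{equation}\label{tang}
\rho\big(1-e^{-(\varphi(z)-\varphi(\bar z))/\rho}\big)\le D\varphi(\bar z)(z-\bar z).
\end{equation}
For differentiable functions, these notions therefore lie between concavity and pseudo-concavity.

\section{The multiobjective optimal control problems}
Let $T>0$, let $\Omega$ be an open subset of a real Banach space $E$, let $\xi_0\in\Omega$, and let $U$ be a Hausdorff space. The mappings $f:[0,T]\times\Omega\times U\to E$ and $f^0=(f^0_i):[0,T]\times\Omega\times U\to\R^l$ are continuous. We are also given $g^0=(g^0_i):\Omega\to\R^l$ and real functions $g^1,\dots,g^m,h^1,\dots,h^q$ on $\Omega$, with $m,q\ge0$. The Bolza problem is
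\[
({\mathcal B})
\left\{
\begin{array}{cl}
{\rm Maximize} & J(x,u):=\int_0^Tf^0(t,x(t),u(t))\,dt+g^0(x(T))\in\R^l\\
{\rm subject\ to} & x\in PC^1([0,T],\Omega),\ u\in NPC^0([0,T],U)\\
& \underline{d}x(t)=f(t,x(t),u(t))\text{ on }[0,T],\ x(0)=\xi_0\\
& g^\alpha(x(T))\ge0\ \ (1\le\alpha\le m),\quad h^\beta(x(T))=0\ \ (1\le\beta\le q).
\end{array}\right.
\]
The Mayer problem is the case $f^0=0$. An admissible process $(\bar x,\bar u)$ is \emph{weak Pareto optimal} when no admissible process satisfies $J(x,u)>J(\bar x,\bar u)$. It is \emph{Pareto optimal} when none satisfies $J(x,u)\ge J(\bar x,\bar u)$ and $J(x,u)\neq J(\bar x,\bar u)$.

The Hamiltonian is $H(t,\xi,\zeta,p,\theta):=\theta\cdot f^0(t,\xi,\zeta)+p\cdot f(t,\xi,\zeta)$.

\begin{definition}
An \emph{extremal} is an admissible process $(\bar x,\bar u)$, together with weights $\theta\in\R^l$, multipliers $\lambda\in\R^m$, $\mu\in\R^q$ and $p\in PC^1([0,T],E^*)$, such that the following conditions hold.
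\begin{itemize}
\item[(Si)] $\theta\ge0$ and $\lambda\ge0$.
\item[(S$\ell$)] $\lambda_\alpha g^\alpha(\bar x(T))=0$ for all $\alpha$.
\item[(TC)] $p(T)=\sum_i\theta_iDg^0_i(\bar x(T))+\sum_\alpha\lambda_\alpha Dg^\alpha(\bar x(T))+\sum_\beta\mu_\beta Dh^\beta(\bar x(T))$.
\item[(AE)] $\underline{d}p(t)=-D_\xi H(t,\bar x(t),\bar u(t),p(t),\theta)$ for all $t$.
\item[(MP)] $\bar u(t)$ maximizes $H(t,\bar x(t),\cdot,p(t),\theta)$ on $U$ for all $t$.
\end{itemize}
\end{definition}

\noindent{\bf Conditions on the terminal functions and on the vector field.}
\begin{itemize}
\item[\bf(At)] All the $g^0_i$, $g^\alpha$, $h^\beta$ are Hadamard differentiable at $\bar x(T)$, and all the $g^\alpha$, $h^\beta$, $-h^\beta$ are quasi-concave at $\bar x(T)$.
\item[\bf(Av)] $U$ lies in a normed space. For all $t$, it is a neighborhood of $\bar u(t)$, and $p(t)\cdot f(t,\cdot,\cdot)$ is G\^ateaux differentiable and concave at $(\bar x(t),\bar u(t))$.
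\end{itemize}

\noindent{\bf Conditions on the payoffs.}
\begin{itemize}
\item[\bf(Ap1)] $\Omega$ is convex and $U$ is a nonempty open convex subset of a normed space $Y$; we set $Z:=\Omega\times U$. For all $t$, $f^0(t,\cdot)$ is Fr\'echet differentiable on $Z$, and $Df^0$ is continuous on $[0,T]\times Z$. Each $f^0_i(t,\xi,\cdot)$ is concave on $U$. The mapping $g^0$ is Hadamard differentiable on $\Omega$.
\item[\bf(Ap2)] If $c\in\R^l$ and $c\cdot f^0$ is a function of $t$ alone, then $c=0$.
\item[\bf(Ap3)] $Y=Y_1\times\dots\times Y_l$ and $U=U_1\times\dots\times U_l$. Each $f^0_i$ is a function of $(t,\xi,\zeta_i)$ only, and it is not independent of $\zeta_i$.
\end{itemize}
Condition (Ap3) describes cooperative differential games in which the players interact through the state. It will be assumed only when we say so.

\begin{definition}
A \emph{criterion} is a pair $(f^0,g^0)$ which satisfies (Ap1) and (Ap2). A \emph{problem with this criterion} is a problem $({\mathcal B})$ with states in $\Omega\times E'$ and controls in $U\times Y'$, where $E'$ and $Y'$ are Banach spaces (possibly $\{0\}$), whose payoffs are $f^0$ and $g^0$ and do not depend on the auxiliary variables. Such a problem is \emph{affine} when its vector field is affine in the pair (state, control) and its terminal constraints are given by continuous affine functions.
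\end{definition}

\begin{definition}
A criterion is \emph{sufficient} when, in every affine problem with this criterion, every extremal with $\theta>0$ is weak Pareto optimal.
\end{definition}
This asks for the weaker form of optimality, under the stronger condition on the weights. Note that the extremals of affine problems satisfy (At) and (Av).

\section{Necessary conditions on the criterion}
\subsection{Any number of objectives}
For $1\le i\le l$ and $(w_0,w)\in\R_+\times\R^l_+$ we set
\[
K_i(t,w_0,w):=\sup_{z,z'\in Z}\Big[w\cdot\big(f^0(t,z')-f^0(t,z)\big)-w_0\,Df^0_i(t,z)(z'-z)\Big].
\]
As a function of $t$, it is lower semicontinuous with values in $[0,+\infty]$.

\begin{theorem}\label{thA}
For a criterion $(f^0,g^0)$ the following assertions are equivalent.
\begin{itemize}
\item[(a)] The criterion is sufficient.
\item[(b)] In every problem with this criterion, every extremal which satisfies {\rm(At)}, {\rm(Av)} and $\theta\ne0$ is weak Pareto optimal.
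\item[(c)] For all $i$ and all $\xi,\xi'\in\Omega$ there is a nonzero $(w_0,w)\in\R_+\times\R^l_+$ such that
\begin{equation}\label{crit}
w\cdot\big(g^0(\xi')-g^0(\xi)\big)-w_0\,Dg^0_i(\xi)(\xi'-\xi)+\int_0^TK_i(t,w_0,w)\,dt\le0 .
\end{equation}
\end{itemize}
When they hold, $f^0_i(t,\cdot)$ is concave on $Z$ for all $i$ and $t$.
\end{theorem}
Concave payoffs satisfy \eqref{crit} with $(w_0,w)=(1,\varepsilon_i)$. By the last assertion, the only concavity that can be relaxed is that of the terminal payoffs.

\subsection{Two objectives, or separate controls}
We set
\begin{equation}\label{rho}
\rho_i:=\int_0^T\tau\big(f^0_i(t,\cdot)\big)\,dt .
\end{equation}
The integrand is lower semicontinuous by \eqref{lsc} and it is not identically zero by (Ap2). Hence $\rho_i\in\,]0,+\infty]$.

\begin{theorem}\label{thB}
Let $(f^0,g^0)$ be a criterion such that $l\le2$ or {\rm(Ap3)} holds. It is sufficient if and only if, for every $i$,
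\begin{equation}\label{thr}
f^0_i(t,\cdot)\text{ is concave for all }t,\quad\text{and}\quad g^0_i\text{ is concave of order }\rho_i .
\end{equation}
In that case, in every problem with this criterion, every extremal which satisfies {\rm(At)}, {\rm(Av)} and $\theta>0$ is Pareto optimal.
\end{theorem}

\begin{example}
Let $U=\,]0,+\infty[^l$ and $f^0_i=e^{-\kappa t}\varphi_i(\zeta_i)$, where $\kappa>0$ and each $\varphi_i$ is an isoelastic utility.

If $\varphi_i(\zeta)=\zeta^\gamma/\gamma$ with $0\ne\gamma\le1$, then $\tau(\varphi_i)=+\infty$. So $g^0_i$ must be concave, and the assumption of \cite{HY} cannot be relaxed at all.

If $\varphi_i=\ln$, then $\tau(\varphi_i)=1$. The exact condition on $g^0_i$ is then the convexity of $\exp\big(-\kappa g^0_i/(1-e^{-\kappa T})\big)$.
\end{example}

\subsection{Three objectives or more, with a shared control}
The next theorem shows that Theorem \ref{thB} fails for every $l\ge3$ without (Ap3), and it measures the failure. In (ii)--(iv) we take $T=1$.

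\begin{theorem}\label{thC}
\begin{itemize}
\item[(i)] Let $l\ge2$ and let the criterion be sufficient. If $g^0_i$ is twice Fr\'echet differentiable at $\xi$, then $D^2g^0_i(\xi)$ is not positive definite on any subspace of dimension $l$.
\item[(ii)] For every $l\ge2$ there is a sufficient criterion with $\dim E=l-1$ such that all the $D^2g^0_i$ are positive definite on $\Omega$. When $l\ge3$, no $g^0_i$ is pseudo-concave at any point.
\item[(iii)] For every $l\ge3$ there is a real-analytic criterion, with $\Omega=\R$ and with $f^0$ depending on the control only, which is not sufficient, although it becomes sufficient when $\Omega$ is replaced by any open interval of length $1$.
\item[(iv)] It is co-NP-hard to decide whether a criterion is sufficient, when the input consists of $l$ and of payoffs which are rational polynomials of degree at most $2$, with $\Omega=\R^{l-1}$ and $U=\R^l$.
\end{itemize}
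\end{theorem}

\section{Sufficient conditions of Pareto optimality}
In this section (Ap1)--(Ap3) are not assumed. We fix an admissible process $(\bar x,\bar u)$ of $({\mathcal B})$ and $(\theta,\lambda,\mu,p)$ such that (At), (Si), (S$\ell$) and (TC) hold. For an admissible process $(x,u)$ and $w\in\R^l$ we set
\[
\mathcal E_{x,u}(t,w):=H(t,x(t),u(t),p(t),w)-H(t,\bar x(t),\bar u(t),p(t),w)+\underline{d}p(t)\cdot(x(t)-\bar x(t)).
\]

\subsection{The Mayer problem}
\begin{proposition}\label{prM}
Assume that $f^0=0$, that each $g^0_i$ is pseudo-concave at $\bar x(T)$, and that $\mathcal E_{x,u}(\cdot,\theta)\le0$ almost everywhere for each admissible $(x,u)$.
\begin{itemize}
\item[(i)] If $\theta\ne0$, then $(\bar x,\bar u)$ is weak Pareto optimal.
\item[(ii)] Let $\theta>0$. Assume that, for each $i$, either $g^0_i$ is quasi-concave at $\bar x(T)$, or $g^0_i(\bar x(T))$ is not the value of $g^0_i$ at a local maximum. Then $(\bar x,\bar u)$ is Pareto optimal.
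\item[(iii)] Assertion {\rm(ii)} is false without its assumption on the $g^0_i$, even for $l=2$, $E=\R$ and polynomial data.
\end{itemize}
\end{proposition}
Assertion (i) is stated in \cite[Theorem 5.1]{HY}. The argument given there uses the pseudo-concavity of $\theta\cdot g^0$, which does not follow from that of the $g^0_i$. The example which proves (iii) contradicts the second conclusion of Theorems 5.1--5.3 of \cite{HY}.

\subsection{The Bolza problem}
Let $I\subset\{i:\theta_i>0\}$. For $i\in I$, let $r_i:[0,T]\to\R_+$ be integrable with $R_i:=\int_0^Tr_i(t)\,dt>0$. We consider two conditions.
\begin{itemize}
\item[\bf(St)] For $i\in I$, $g^0_i$ is concave of order $R_i$ at $\bar x(T)$. For $i\notin I$ such that $\theta_i>0$, $g^0_i$ is concave at $\bar x(T)$.
\item[\bf(Sh)] Let $(x,u)$ be admissible, and let $w_i>0$ for $i\in I$ and $w_i=\theta_i$ for $i\notin I$. Then, for almost every $t$,
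\[
\mathcal E_{x,u}(t,w)\le\sum_{i\in I}r_i(t)\Big(w_i\ln\frac{w_i}{\theta_i}-w_i+\theta_i\Big).
\]
\end{itemize}
At $w=\theta$, (Sh) is the inequality of Leitmann and Stalford. It asks in addition that a change of the weights violate this inequality by at most a relative entropy.

\begin{theorem}\label{thD}
Assume {\rm(St)} and {\rm(Sh)}. If $\theta\ne0$, then $(\bar x,\bar u)$ is weak Pareto optimal. If $\theta>0$, then it is Pareto optimal.
\end{theorem}
The case $I=\emptyset$ is Theorem 5.5 of \cite{HY}, from which their Theorems 5.6 and 5.7 are derived.

\begin{corollary}\label{corM}
Assume {\rm(AE)}, {\rm(MP)}, {\rm(Av)} and {\rm(St)}. Assume that each $f^0_i(t,\cdot,\cdot)$ is G\^ateaux differentiable and concave at $(\bar x(t),\bar u(t))$ for all $t$. For $i\in I$ and almost every $t$, assume that $\exp(f^0_i(t,\cdot,\cdot)/r_i(t))$ is concave at this point if $r_i(t)>0$, and that $f^0_i(t,\cdot,\cdot)$ is constant if $r_i(t)=0$. Then the conclusions of Theorem \ref{thD} hold.
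\end{corollary}

\section{Proof of the necessary conditions}
We begin with the usual computation behind sufficient conditions, cf.\ \cite{M,HY}.

\begin{lemma}\label{basic}
Let $\bar z=(\bar x,\bar u)$ and $z=(x,u)$ be admissible processes, and assume {\rm(At)}, {\rm(Si)}, {\rm(S$\ell$)} and {\rm(TC)}. Then
\begin{equation}\label{b1}
\theta\cdot Dg^0(\bar x(T))(x(T)-\bar x(T))\le\int_0^T\mathcal E_{x,u}(t,0)\,dt .
\end{equation}
If moreover {\rm(AE)}, {\rm(MP)} and {\rm(Av)} hold and $Df^0(t,\bar z(t))$ exists, then
\begin{equation}\label{b2}
\mathcal E_{x,u}(t,0)\le-\theta\cdot Df^0(t,\bar z(t))(z(t)-\bar z(t)).
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta=x(T)-\bar x(T)$. If $\lambda_\alpha>0$, then $g^\alpha(x(T))\ge0=g^\alpha(\bar x(T))$, so quasi-concavity gives $Dg^\alpha(\bar x(T))\delta\ge0$. In the same way $Dh^\beta(\bar x(T))\delta=0$. By (TC), the left side of \eqref{b1} is at most $p(T)\cdot\delta$. The right side equals $p(T)\cdot\delta$, because $\mathcal E_{x,u}(\cdot,0)=\underline d\big(p\cdot(x-\bar x)\big)$ and $x(0)=\bar x(0)$.

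At $\bar z(t)$, the differential of the Hamiltonian is $-\underline dp(t)$ in the state by (AE), and $0$ in the control by (MP). The differential of $p(t)\cdot f(t,\cdot)$ at $\bar z(t)$ therefore maps $z(t)-\bar z(t)$ to
\[
-\underline dp(t)\cdot(x(t)-\bar x(t))-\theta\cdot Df^0(t,\bar z(t))(z(t)-\bar z(t)).
\]
By (Av), this is at least $p(t)\cdot\big(f(t,z(t))-f(t,\bar z(t))\big)$, which gives \eqref{b2}.
\end{proof}

\subsection{Proof of Theorem \ref{thA}}
We call \emph{plan} a pair $\pi=(z,\xi)\in NPC^0([0,T],Z)\times\Omega$, and \emph{step plan} a plan in which $z$ is a step function. For plans $\pi=(z,\xi)$ and $\pi'=(z',\xi')$ we define two vectors of $\R^l$:
\begin{align*}
J(\pi)&:=\int_0^Tf^0(t,z(t))\,dt+g^0(\xi),\\
L(\pi,\pi')&:=\int_0^TDf^0(t,z(t))(z'(t)-z(t))\,dt+Dg^0(\xi)(\xi'-\xi).
\end{align*}
After deletion of the auxiliary variables, a process $(x,u)$ defines the plan $((x,u),x(T))$, which has the same payoff. We show that (a), (b) and (c) are all equivalent to
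\begin{equation}\label{V}
J(\pi')>J(\pi)\ \Longrightarrow\ L(\pi,\pi')>0\qquad\text{for all plans }\pi,\pi' .
\end{equation}

\smallskip\noindent\emph{{\rm(c)} implies \eqref{V}.}
Let $J(\pi')>J(\pi)$, fix $i$, and take $(w_0,w)$ as in \eqref{crit}. The definition of $K_i$ gives
\[
w\cdot(J(\pi')-J(\pi))\le w_0L_i(\pi,\pi').
\]
If $w\ne0$, then $L_i(\pi,\pi')>0$. If $w=0$, we may take $w_0=1$, and \eqref{crit} gives
\[
L_i(\pi,\pi')\ge\int_0^T\big[K_i(t,1,0)+Df^0_i(t,z(t))(z'(t)-z(t))\big]\,dt .
\]
The integrand is nonnegative. Suppose that it vanishes at $t$. Then the linear functional $Df^0_i(t,z(t))$ attains its minimum over the open set $Z$, so it is zero. Hence $K_i(t,1,0)=0$, which forces $Df^0_i(t,\cdot)\equiv0$. By (Ap1) and (Ap2), the set of $t$ such that $Df^0_i(t,\cdot)\not\equiv0$ is open and nonempty. So the integral is positive.

\smallskip\noindent\emph{\eqref{V} implies {\rm(b)}, and {\rm(b)} implies {\rm(a)}.}
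Let $\pi$ be the plan of an extremal as in (b), and let $\pi'$ be that of an admissible process. Lemma \ref{basic} gives $\theta\cdot L(\pi,\pi')\le0$. Since $\theta\ge0$ and $\theta\ne0$, \eqref{V} excludes $J(\pi')>J(\pi)$. The second implication is immediate.

\smallskip\noindent\emph{{\rm(a)} implies {\rm(c)}.} We fix $i$, $\xi$ and $\xi'$.

\emph{Step 1. No step plans $\pi=(z,\xi)$ and $\pi'=(z',\xi')$ satisfy}
\begin{equation}\label{bad}
J(\pi')>J(\pi)\quad\text{\emph{and}}\quad L_i(\pi,\pi')<0 .
\end{equation}
Suppose that they do. Fix $\zeta\in U$, and let $Z_0\subset Z$ be the convex hull of $(\xi,\zeta)$, $(\xi',\zeta)$ and the values of $z$ and $z'$. It is compact, so $f^0$ and $Df^0$ are bounded on $[0,T]\times Z_0$. We modify $z$ and $z'$ by affine interpolation within $Z_0$, on short intervals around their jumps and at the ends of $[0,T]$. If these intervals are short enough, \eqref{bad} is preserved. We may thus assume that $z$ and $z'$ are continuous and piecewise affine, that $z(0)=z'(0)$, and that the $E$-components of $z(T)$ and $z'(T)$ are $\xi$ and $\xi'$.

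Choose $\theta>0$ such that $\theta\cdot L(\pi,\pi')<0$, and write $z=(\bar x,\bar u)$. Consider the affine problem with state $(x,y)\in\Omega\times\R$, control $(u,v)\in U\times E$, dynamics
\[
\underline dx=v,\qquad \underline dy=\theta\cdot Df^0(t,z(t))\big((x,u)-z(t)\big),\qquad (x,y)(0)=(\bar x(0),0),
\]
and the single terminal constraint
\[
-y(T)-\theta\cdot Dg^0(\xi)(x(T)-\xi)\ge0 .
\]
The process $((\bar x,0),(\bar u,\underline d\bar x))$ is admissible, and the constraint is active. We take $\lambda=1$ and $p\equiv(0,-1)$. Then (Si), (S$\ell$) and (TC) hold. The Hamiltonian is
\[
\theta\cdot f^0(t,x,u)-\theta\cdot Df^0(t,z(t))\big((x,u)-z(t)\big).
\]
It does not depend on $(y,v)$, it is stationary at $(x,u)=z(t)$, and it is concave in $u$. So (AE) and (MP) hold too, and the process is an extremal.

The function $z'$ defines in the same way a process of this system, at which the constraint function equals $-\theta\cdot L(\pi,\pi')>0$. This process is admissible and its payoff is $J(\pi')>J(\pi)$. This contradicts (a).

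\emph{Step 2. Separation.} Let $S\subset\R^l\times\R$ be the closure of the set of the points $(J(\pi')-J(\pi),\,-L_i(\pi,\pi'))$, where $z$ and $z'$ range over the step functions.

Given two pairs $(z,z')$, divide $[0,T]$ into $2n$ equal intervals and use the two pairs alternately. The integrands are piecewise continuous, so the resulting points converge to the midpoint of the two given points as $n\to\infty$. Being closed, $S$ is therefore convex.

By Step 1, $S$ does not meet the open positive orthant. By separation there is a nonzero $(w,w_0)\ge0$ such that
\begin{equation}\label{sep}
w\cdot(J(\pi')-J(\pi))-w_0L_i(\pi,\pi')\le0\quad\text{for all step functions }z,z' .
\end{equation}

\emph{Step 3. Passage to the supremum.} Let $k(t,z,z')$ be the bracket in the definition of $K_i(t,w_0,w)$. Let $\gamma$ be a continuous function with $\gamma<K_i(\cdot,w_0,w)$ on $[0,T]$. For each $t$ there is a pair of points of $Z$ for which $k>\gamma$ at $t$, hence near $t$. By compactness there are step functions $z,z'$ with $k(t,z(t),z'(t))>\gamma(t)$ on $[0,T]$. So \eqref{sep} gives \eqref{crit} with $\gamma$ in place of $K_i$.

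A nonnegative lower semicontinuous function is the limit of a strictly increasing sequence of continuous functions. Monotone convergence now gives \eqref{crit}.

\smallskip\noindent\emph{Concavity of the running payoffs.}
Take $\xi'=\xi$ in \eqref{crit}. The function $K_i(\cdot,w_0,w)$ is nonnegative and lower semicontinuous and its integral is zero, so it vanishes identically. Hence, for all $(t,z)$, the function $k(t,z,\cdot)$ is maximal at $z$, and $(w-w_0\varepsilon_i)\cdot Df^0(t,z)=0$. By (Ap2) we get $w=w_0\varepsilon_i$, and then $w_0>0$. The equality $K_i=0$ now says that $f^0_i(t,\cdot)$ lies below each of its tangents. So it is concave. \qed

\subsection{A second-order obstruction}\label{second}
For a G\^ateaux differentiable real function $\varphi$ we set
\[
Q(\varphi;z,e):=\liminf_{s\to0}\frac{2}{s^2}\big(\varphi(z+se)-\varphi(z)-sD\varphi(z)e\big),
\]
where $s$ takes both signs. Thus $Q(\varphi;z,ce)=c^2Q(\varphi;z,e)$ for all real $c\ne0$, and $Q(\varphi;z,0)=0$.

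\begin{lemma}\label{touch}
Let $\varphi$ be G\^ateaux differentiable on an open convex set.
\begin{itemize}
\item[(i)] If $\varphi$ is not concave of order $\rho\in\,]0,+\infty[$, there are $z,e$ such that $Q(\varphi;z,e)>(D\varphi(z)e)^2/\rho$.
\item[(ii)] If $\varphi$ is concave and $0<r<\tau(\varphi)$, there are $z,e$ such that $D\varphi(z)e=1$ and $Q(\varphi;z,e)>-1/r$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\chi$ be G\^ateaux differentiable and not concave. On some segment, parametrized by $s\in[0,1]$, the difference between $\chi$ and its chord takes a negative value. This remains true after adding $cs(1-s)$ with $c>0$ small, and the sum then has an interior minimum. If $z$ is the corresponding point and $e$ is the direction of the segment, we obtain
\[
\chi(z+se)\ge\chi(z)+sD\chi(z)e+cs^2\qquad\text{for small }|s| .
\]
We write $a=D\varphi(z)e$ and $\Delta(s)=\varphi(z+se)-\varphi(z)$.

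For (i), take $\chi=-e^{-\varphi/\rho}$. Then $\Delta(s)\ge-\rho\ln(1-as/\rho-c's^2)$ for some $c'>0$. Hence $Q\ge a^2/\rho+2\rho c'$.

For (ii), take $\chi=e^{\varphi/r}$. Then $\Delta(s)\ge r\ln(1+as/r+c's^2)$ for some $c'>0$. Hence $Q>-a^2/r$. Since $Q\le0$ by concavity, we have $a\ne0$, and we replace $e$ by $e/a$.
\end{proof}

In the rest of this subsection the criterion is sufficient. So \eqref{V} holds and the $f^0_i(t,\cdot)$ are concave. We divide $[0,T]$ into $n$ equal intervals, called cells, and for a cell $A$ we set
\[
F^A(z):=\int_Af^0(t,z)\,dt\qquad(z\in Z).
\]
The components $F^A_i$ are concave, and $DF^A(z)=\int_ADf^0(t,z)\,dt$.

We reserve $l$ cells, which will serve to adjust the objectives. By (Ap2) the vectors $Df^0(t,z)e$ span $\R^l$. We choose $(t_j,z_j,e_j)$, $1\le j\le l$, such that the $Df^0(t_j,z_j)e_j$ form a basis. By continuity we may take the $t_j$ distinct. Under (Ap3) we choose $e_j$ in the factor $Y_j$. For all large $n$, the cells $A_j$ containing the $t_j$ are distinct, and the vectors
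\[
v_j:=DF^{A_j}(z_j)e_j
\]
form a basis of $\R^l$. We call the other cells \emph{free}.

A concave function of one variable is twice differentiable almost everywhere. So, once $n$ is fixed, we can move each $z_j$ slightly along $e_j$, in such a way that the $v_j$ remain a basis and all the $Q(F_i^{A_j};z_j,e_j)$ are finite. Under (Ap3), $F^{A_j}_i$ is constant along $e_j$ for $i\neq j$, and $v_j$ is a multiple of $\varepsilon_j$.

\begin{lemma}\label{key}
Let $n$ be large and fix $i$. Let $(\xi,\eta)\in\Omega\times E$ and, for each free cell $A$, let $(z_A,e_A)\in Z\times(E\times Y)$. Set
\[
y:=Dg^0(\xi)\eta+\sum_{A\ \mathrm{free}}DF^A(z_A)e_A,\qquad
N:=Q(g^0_i;\xi,\eta)+\sum_{A\ \mathrm{free}}Q(F^A_i;z_A,e_A),
\]
and suppose that no term of $N$ is $-\infty$. Assume that $y_i=0$, and that $y\ge0$ or {\rm(Ap3)} holds. Then $N\le0$.
\end{lemma}
\begin{proof}
Suppose that $N>0$. Write $\mathbf 1-\varepsilon_i=\sum_jc_jv_j$ and let $\kappa>0$. For small $|s|$, let $\pi_s$ be the step plan with terminal point $\xi+s\eta$, with value $z_A+se_A$ on each free cell $A$, and with value $z_j+s\kappa c_je_j$ on $A_j$. The function $\Phi(s):=J(\pi_s)$ satisfies
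\[
\Phi'(0)=y+\kappa(\mathbf 1-\varepsilon_i),\qquad L(\pi_0,\pi_s)=s\,\Phi'(0),
\]
\[
Q(\Phi_i;0,1)\ge N+\kappa^2\sum_jc_j^2\,Q(F^{A_j}_i;z_j,e_j).
\]
If $y\ge0$, we take $\kappa$ small. Under (Ap3) we have $c_i=0$ and the last sum is zero, and we take $\kappa$ large. In both cases $\Phi'_k(0)>0$ for $k\ne i$, $\Phi_i'(0)=0$ and $Q(\Phi_i;0,1)>0$. For small $s>0$ we get $J(\pi_s)>J(\pi_0)$ and $L_i(\pi_0,\pi_s)=0$. This contradicts \eqref{V}.
\end{proof}

\subsection{Proof of Theorem \ref{thB}}
Assume that the criterion is sufficient. The running payoffs are concave by Theorem \ref{thA}. Suppose that $g^0_i$ is not concave of order $\rho_i$. Then it is not concave of order $\rho$ for some $\rho\in\,]0,\rho_i[$. By Lemma \ref{touch}(i) there are $\xi,\eta$ such that
\[
Q(g^0_i;\xi,\eta)>b^2/\rho,\qquad\text{where }b:=Dg^0_i(\xi)\eta .
\]

Let $\tau_n$ be the function on $[0,T]$ which equals $\tau(|A|^{-1}F^A_i)$ on each free cell $A$, and $0$ on the reserved cells. If $t\notin\{t_1,\dots,t_l\}$, the cell $A$ containing $t$ is free for large $n$, and $|A|^{-1}F^A_i$ converges pointwise to $f^0_i(t,\cdot)$. By \eqref{lsc} and Fatou's lemma,
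\[
\liminf_{n\to\infty}\sum_{A\ \mathrm{free}}\tau(F^A_i)=\liminf_{n\to\infty}\int_0^T\tau_n(t)\,dt\ge\rho_i>\rho .
\]
We can therefore fix a large $n$ and numbers $r_A\ge0$, indexed by the free cells, such that $\sum_Ar_A=\rho$, and $r_A<\tau(F^A_i)$ whenever $r_A>0$.

If $r_A=0$, we take any $z_A$ and $e_A=0$. If $r_A>0$, Lemma \ref{touch}(ii) and a rescaling of the direction give $z_A,e_A$ such that
\[
DF^A_i(z_A)e_A=-\frac{b\,r_A}{\rho},\qquad Q(F^A_i;z_A,e_A)\ge-\frac{b^2r_A}{\rho^2}.
\]
With the notation of Lemma \ref{key}, we have $y_i=0$ and $N>b^2/\rho-b^2/\rho=0$. Under (Ap3) this contradicts the lemma. If $l\le2$, then $y$ has at most one nonzero coordinate. Changing the signs of $\eta$ and of all the $e_A$ replaces $y$ by $-y$ and preserves $N$. So we may assume $y\ge0$, and we again contradict the lemma. This proves \eqref{thr}.

Conversely, assume \eqref{thr}, and consider an extremal which satisfies (At), (Av) and $\theta>0$. We apply Corollary \ref{corM}, whose proof uses nothing from this section except Lemma \ref{basic}. We take $I=\{i:\rho_i<+\infty\}$ and, for $i\in I$, $r_i(t)=\tau(f^0_i(t,\cdot))$, which is finite almost everywhere. Then $R_i=\rho_i$ and the assumptions of the corollary hold. So the extremal is Pareto optimal. In particular the criterion is sufficient. \qed

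\subsection{Proof of Theorem \ref{thC}}
(i) Let $E_0$ be a subspace of dimension $l$ and let $k\ne i$. The linear map $Dg^0(\xi):E_0\to\R^l$ has a nontrivial kernel or is onto. So there is $\eta\in E_0\setminus\{0\}$ with $Dg^0(\xi)\eta\in\{0,\varepsilon_k\}$. Lemma \ref{key}, with all the $e_A$ equal to $0$, gives $D^2g^0_i(\xi)(\eta,\eta)\le0$.

For (ii) and (iii) we use the following construction, in which all the norms are Euclidean.

\begin{lemma}\label{build}
Let $\Omega$ be an open convex subset of a Euclidean space, let $g^0\in C^1(\Omega,\R^l)$ and let $c>0$. Assume that, for all $\xi,\xi'\in\Omega$, with $\delta=\xi'-\xi$,
\[
\min_k\big(g^0_k(\xi')-g^0_k(\xi)\big)\le-c|\delta|,\qquad
\max_k\big(g^0_k(\xi')-g^0_k(\xi)-Dg^0_k(\xi)\delta\big)\le|\delta|^2 .
\]
Set $T=1$, $C=4/c^2$, $U=\{\zeta\in\R^l:|\zeta|<1/(2C)\}$ and $f^0_k=\zeta_k-C|\zeta|^2$. Then $(f^0,g^0)$ is a sufficient criterion.
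\end{lemma}
\begin{proof}
(Ap1) is clear, and (Ap2) holds because the differential of $f^0$ in $\zeta$ at $\zeta=0$ is the identity. Let $\pi,\pi'$ be plans with control components $u,u'$, such that $J(\pi')>J(\pi)$. Each $f^0_k$ is $2$-Lipschitz on $U$. The first assumption therefore gives
\[
c|\delta|\le2\|u'-u\|_{L^1}\le2\|u'-u\|_{L^2}.
\]
By the second assumption, for all $k$,
\[
J_k(\pi')-J_k(\pi)-L_k(\pi,\pi')\le|\delta|^2-C\|u'-u\|_{L^2}^2\le0 .
\]
Hence \eqref{V} holds.
\end{proof}

(ii) Take $E=\{\xi\in\R^l:\sum_k\xi_k=0\}$, $\Omega=\{\xi\in E:|\xi|<1/(4l)\}$ and $g^0_k(\xi)=\xi_k+|\xi|^2$. Let $\delta\in E$ and $a=-\min_k\delta_k$. Then $-a\le\delta_k\le(l-1)a$ for all $k$, so
\[
|\delta|^2=\sum_k\delta_k(\delta_k+a)\le(l-1)a\cdot la\le l^2a^2 .
\]
Moreover $\big||\xi'|^2-|\xi|^2\big|\le|\xi'-\xi|/(2l)$ on $\Omega$. So Lemma \ref{build} applies with $c=1/(2l)$.

The Hessians are positive definite. When $l\ge3$, the kernel of $Dg^0_k(\xi)$ contains some $\eta\ne0$, and $g^0_k(\xi+s\eta)>g^0_k(\xi)$ for small $s\ne0$. So $g^0_k$ is not pseudo-concave at $\xi$.

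\smallskip
(iii) Take $g^0_k(\xi)=\sin(\xi+2k\pi/3)+\xi/8$ for $1\le k\le l$, where $\pi$ is now the usual constant. Then
\[
g^0_k(\xi+\delta)-g^0_k(\xi)=2\sin(\delta/2)\cos(\xi+\delta/2+2k\pi/3)+\delta/8 .
\]
Among the cosines for $k=1,2,3$, one is at most $-1/2$ and one is at least $1/2$. Also $2|\sin(\delta/2)|\ge\frac34|\delta|$ for $|\delta|\le1$, and $|(g^0_k)''|\le1$. So on every open interval of length $1$, Lemma \ref{build} applies with $c=1/4$, hence with the same $U$ and $f^0$.

On $\Omega=\R$, consider two plans with the same function $z$ and with terminal points $0$ and $2\pi$. Every objective increases by $\pi/4$ from the first to the second, whereas $L_1=2\pi(-\frac12+\frac18)<0$. So \eqref{V} fails.

\smallskip
(iv) A symmetric matrix $M$ is copositive when $y^{\top}My\ge0$ for all $y\ge0$. Murty and Kabadi \cite{MK} proved that deciding whether an integer symmetric matrix is not copositive is NP-complete.

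Let $M$ be such a matrix, of order $l-1$. After division by a positive integer we may assume $\|M\|<1$. Let $G=\mathrm{Id}-(\mathrm{Id}-M)^{-1}$, which can be computed in polynomial time. Write $\zeta=(\hat\zeta,\zeta_l)\in\R^{l-1}\times\R$, and define a criterion by
\[
f^0_k=\zeta_k,\quad g^0_k=\xi_k\quad(k<l),\qquad f^0_l=\zeta_l-|\hat\zeta|^2,\quad g^0_l=\xi^{\top}G\xi .
\]
For two plans, let $\delta=\xi'-\xi$ and $y=\delta+\int_0^1(\hat u'-\hat u)\,dt$. The first $l-1$ coordinates of $J(\pi')-J(\pi)$, and those of $L(\pi,\pi')$, are the coordinates of $y$. Moreover
\begin{align*}
J_l(\pi')-J_l(\pi)-L_l(\pi,\pi')&=\delta^{\top}G\delta-\|\hat u'-\hat u\|^2_{L^2}\le\delta^{\top}G\delta-|y-\delta|^2\\
&=-\delta^{\top}(\mathrm{Id}-M)^{-1}\delta+2y\cdot\delta-|y|^2\le-y^{\top}My .
\end{align*}
Both inequalities are equalities when $\delta=(\mathrm{Id}-M)y$ and $\hat u'-\hat u\equiv My$.

If $M$ is copositive, \eqref{V} follows. Otherwise, by continuity, there is $y>0$ with $y^{\top}My<0$. We take the case of equality for this $y$, and we choose the constant $u'_l-u_l$ so that $L_l(\pi,\pi')=0$. Then $J(\pi')>J(\pi)$, and \eqref{V} fails. So the criterion is sufficient if and only if $M$ is copositive. \qed

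\section{Proof of the sufficient conditions}
For an admissible process $(x,u)$ we write
\begin{gather*}
a(t):=f^0(t,x(t),u(t))-f^0(t,\bar x(t),\bar u(t)),\\
b:=g^0(x(T))-g^0(\bar x(T)),\qquad c:=Dg^0(\bar x(T))(x(T)-\bar x(T)).
\end{gather*}
Then $\mathcal E_{x,u}(t,w)=w\cdot a(t)+\mathcal E_{x,u}(t,0)$.

\subsection{Proof of Proposition \ref{prM}}
By \eqref{b1} we have $\theta\cdot c\le0$ for every admissible process. By pseudo-concavity, $b_i>0$ implies $c_i>0$. This proves (i).

For (ii), suppose that $b\ge0$ and $b\ne0$. Some $c_j$ is positive and $\theta>0$, so some $c_i$ is negative. Since $b_i\ge0$, the function $g^0_i$ is not quasi-concave at $\bar x(T)$. The open set $\{\xi\in\Omega:Dg^0_i(\bar x(T))(\xi-\bar x(T))<0\}$ contains $x(T)$, and on this set
\[
g^0_i(\xi)\le g^0_i(\bar x(T))\le g^0_i(x(T)).
\]
So $g^0_i$ has a local maximum at $x(T)$, with value $g^0_i(\bar x(T))$. This contradicts the assumption.

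For (iii), take $T=1$, $\Omega=U=\R$, $f(t,\xi,\zeta)=\zeta$, $\xi_0=0$ and
\[
g^0_1(\xi)=\xi(1+\xi)^2,\qquad g^0_2(\xi)=-\xi .
\]
To fit the format of \cite{HY}, add the constraints given by $g^1\equiv1$ and $h^1\equiv0$, with zero multipliers. Both payoffs are pseudo-concave at $0$. The process $(\bar x,\bar u)=(0,0)$ is an extremal with $\theta=(1,1)$ and $p\equiv0$. Its Hamiltonian vanishes identically, so it satisfies all the Hamiltonian conditions of Theorems 5.1--5.3 of \cite{HY}. Its payoff is $(0,0)$, whereas the control $u\equiv-1$ gives $(0,1)$. \qed

\subsection{Proof of Theorem \ref{thD}}
Let $(x,u)$ be admissible. We choose weights which depend on this process:
\[
w_i:=\theta_ie^{-b_i/R_i}\quad(i\in I),\qquad w_i:=\theta_i\quad(i\notin I).
\]
For $i\in I$, let $d_i:=w_i\ln(w_i/\theta_i)-w_i+\theta_i$. By (St) and \eqref{tang},
\[
w_ib_i+R_id_i=\theta_iR_i\big(1-e^{-b_i/R_i}\big)\le\theta_ic_i .
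\]
For $i\notin I$, (St) gives $w_ib_i\le\theta_ic_i$. We sum these inequalities, and then use \eqref{b1} and (Sh):
\begin{align*}
w\cdot\big(J(x,u)-J(\bar x,\bar u)\big)&=\int_0^Tw\cdot a(t)\,dt+w\cdot b\\
&\le\int_0^Tw\cdot a(t)\,dt+\theta\cdot c-\sum_{i\in I}R_id_i\\
&\le\int_0^T\mathcal E_{x,u}(t,w)\,dt-\sum_{i\in I}R_id_i\ \le\ 0 .
\end{align*}
Now $w\ge0$, and $w_i>0$ exactly when $\theta_i>0$. If $\theta\ne0$, the inequality excludes $J(x,u)>J(\bar x,\bar u)$. If $\theta>0$, it shows that $J(x,u)\ge J(\bar x,\bar u)$ implies equality. \qed

\subsection{Proof of Corollary \ref{corM}}
It is enough to verify (Sh). Let $z=(x,u)$ be admissible, let $\bar z=(\bar x,\bar u)$, let $w$ be as in (Sh), and set $\tilde a(t):=Df^0(t,\bar z(t))(z(t)-\bar z(t))$. By \eqref{b2},
\[
\mathcal E_{x,u}(t,w)\le\sum_{i=1}^l\big(w_ia_i(t)-\theta_i\tilde a_i(t)\big).
\]
For $i\notin I$, the $i$-th term is nonpositive by concavity at $\bar z(t)$. For $i\in I$ and $r_i(t)=0$, it is zero. For $i\in I$ and $r:=r_i(t)>0$, \eqref{tanf} shows that it is at most
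\[
\sup_{s\in\R}\big[w_is-\theta_ir(e^{s/r}-1)\big]=r\Big(w_i\ln\frac{w_i}{\theta_i}-w_i+\theta_i\Big).
\]
These bounds hold for almost every $t$, and their sum is (Sh). \qed

\end{document}
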